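\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\For}{\mathrm{For}}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}

\title{The cost of reproducible quantum estimates for one-query circuits and
discriminative canonical correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum machine learning algorithms, including the one for Discriminative
Canonical Correlation Analysis (DCCA), often treat an estimated amplitude or
eigenvalue as one definite number. Rounding to a randomly shifted grid makes
this true except with probability $\delta$ over the shift, but multiplies the
cost by $1/\delta$. A classical estimator with a fixed random seed pays only
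$\log(1/\delta)$. We prove that the quantum overhead cannot be avoided in
general, even with full query access to classical data. (i) The acceptance
probability of a one-query circuit on $N$ bits has reproducible estimators with
$\delta^{-\alpha}\polylog N$ queries and $\alpha<1$, at every constant accuracy,
if and only if it has classical estimators with $\polylog N$ queries at every
constant accuracy. (ii) For well-conditioned two-class sign data with $p$
features and $\Theta(p^3)$ samples, estimating the DCCA correlation reproducibly
to small error $\epsilon$ takes $\widetilde\Theta(\sqrt p/(\epsilon\delta))$
queries when $\delta\le1/10$ and $\epsilon\delta\ge p^{-1/4}$. (iii) Short
quantum advice about a long table of inputs can be replaced by a random seed.
Consequently, relative to a classical oracle, some problem in
$\mathsf{PromiseBQP}$ extends to no language in $\mathsf{BQP/qpoly}$.
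\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms have been proposed for many tasks in data analysis, among
them linear systems~\cite{HHL}, dimensionality reduction~\cite{QPCA,QLDA} and
clustering~\cite{qmeans}. Many of them turn amplitudes or eigenvalues into
digits by amplitude estimation~\cite{BHMT} or phase estimation. This step is
commonly written as a map
\begin{equation}\label{eq:clean}
|i\rangle|0\rangle\ \longrightarrow\ |i\rangle|\tilde f_i\rangle ,
\end{equation}
in which $\tilde f_i$ is a single number close to the true value $f_i$. Such a
map behaves like a stored table, so it can be passed to any other algorithm.

Discriminative Canonical Correlation Analysis (DCCA)~\cite{DCCA} extracts
correlated features from two views of labelled data. The quantum algorithm of
Li et al.~\cite{Li} writes two kinds of estimates as definite numbers: the means
used for centering, and the eigenvalues that measure the correlations. The
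underlying circuits return superpositions of nearby values, and repetition does
not single out one of them. For a mean there is a simple repair. If a random
seed fixes a sample, the sample mean is a definite number, and it is accurate
except with probability $\delta$ at an overhead of $\log(1/\delta)$. We call an
estimate that is determined by the data and a seed \emph{reproducible}. It is
natural to ask whether eigenvalues and amplitudes can be made reproducible as
cheaply, without giving up the quantum speedup.

Ambainis~\cite{Amb} and Ta-Shma~\cite{TaShma} obtained definite estimates by
rounding to a randomly shifted grid, with overhead $1/\delta$.
Rall~\cite{Rall} later showed that a rounding promise is necessary when the
unknown value is a continuous parameter of a black box. That argument does not
apply to digital data, as the sample mean shows. The related notion of
replicability~\cite{ILPS} draws fresh data in each run, whereas our data are
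fixed. For digital inputs, Goldwasser et al.~\cite{GIPS} and Aaronson, Gur and
Li~\cite{AGL} proved lower bounds for pseudo-deterministic quantum algorithms,
which have no seed. However, without a seed even the mean of $N$ bits needs
$\Omega(\sqrt N)$ queries, so such bounds do not carry over to our question.
Completions of partial functions and promise oracles are studied in
Refs.~\cite{HKMP,MPR}. To our knowledge, no earlier result excluded a seeded
estimator with logarithmic overhead for the acceptance probability of every
quantum circuit that queries classical data.

In this paper we show that no such estimator exists. First, we prove a dichotomy
for all circuits that load their input bits once and then perform an arbitrary
fixed computation. At constant accuracy and up to polylogarithmic factors in the
input length, the exponent of $1/\delta$ can be lowered from one only if the
acceptance probability can be estimated classically, and in that case it drops
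to zero (Theorem~\ref{thm:deq} and Corollary~\ref{cor:gap}). Second, we show
that random rounding is optimal up to logarithms, over a polynomially wide range
of $\delta$, for Forrelation~\cite{AA} and for well-conditioned two-class DCCA
(Theorem~\ref{thm:tight}). Third, we show that short quantum advice about a long
table of inputs gives no way around these bounds (Theorem~\ref{thm:adv}). By
Adleman's argument~\cite{Adleman}, every problem in $\mathsf{PromiseBPP}$
extends to a language in $\mathsf{P/poly}$, relative to every oracle. We obtain
an oracle relative to which the quantum analogue is false, even with quantum
advice (Corollary~\ref{cor:oracle}).

Our proofs build on the Gaussian analysis of Forrelation by Raz and
Tal~\cite{RT}, in the interpolation form of Bansal and Sinha~\cite{BS}. That
analysis needs small second derivatives in the $\ell_1$ sense. For a Boolean
function such a bound can be derived from the discreteness of its
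derivatives~\cite{Tal}, but for a quantum acceptance probability it is false.
The new step is to split each derivative into a part supported on inputs where
the algorithm is undecided and a part that obeys the Boolean bound. For advice
we use the maximally mixed state and a multi-instance argument, as in
Refs.~\cite{Aar,CGLQ}, and run two copies in parallel to detect undecided
inputs.

Section~\ref{sec:rev} reviews DCCA and defines reproducible estimation.
Section~\ref{sec:method} gives the lower bound method, and
Sec.~\ref{sec:comp} derives the complexity bounds. Section~\ref{sec:con}
concludes.

\section{Review of DCCA and reproducible estimation}\label{sec:rev}

Let $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ hold two views
of $n$ labelled samples. DCCA has two steps.

\emph{\textbf{Step 1.} Centering.} Subtract the mean of each row of $A$ and
$B$, and call the results $X$ and $Y$.

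\emph{\textbf{Step 2.} Maximizing the within-class correlation.} Let
$C_{jk}=1$ if samples $j$ and $k$ have the same label, and $C_{jk}=0$ otherwise.
The largest generalized eigenvalue of DCCA is
\begin{equation}
\lambda=\max\{\mathbf w_x^TXCY^T\mathbf w_y:\
\|X^T\mathbf w_x\|=\|Y^T\mathbf w_y\|=1\}.
\end{equation}

We consider two classes, formed by the first and the last $n/2$ samples. Let
$\mathbf u_x$ be the mean of the first $n/2$ columns of $X$, let $G_x=XX^T/n$,
and define $\mathbf u_y,G_y$ likewise. We call an instance \emph{regular} if
$A$ and $B$ have entries $\pm1$ and the spectra of $G_x,G_y$ lie in $[1/4,4]$.
Since $XCY^T=\frac{n^2}{2}\mathbf u_x\mathbf u_y^T$, the normalized
\emph{DCCA correlation} is
\begin{equation}\label{eq:r}
r:=\frac{2\lambda}{n}
=\sqrt{\mathbf u_x^TG_x^{-1}\mathbf u_x}\,
 \sqrt{\mathbf u_y^TG_y^{-1}\mathbf u_y}\in[0,1].
\end{equation}

In general the input is a string $z\in\{\pm1\}^N$. A query is the unitary
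$O_z|i\rangle|b\rangle=z_i^b|i\rangle|b\rangle$ with $b\in\{0,1\}$, which is
equivalent to one read from a quantum random access memory. We count only
queries, so our lower bounds also hold for time. Throughout, $T\ge1$,
$0<\epsilon\le1$, and $c_1,c_2,\ldots$ are positive absolute constants.

\begin{definition}
Let $\mathcal D\subseteq\{\pm1\}^N$ and $f:\mathcal D\to[-1,1]$. An algorithm
\emph{settles} $z\in\mathcal D$ if there is a number $y$ with
$|y-f(z)|\le\epsilon$ that it outputs with probability at least $2/3$. An
\emph{$(\epsilon,\delta)$-reproducible estimator} with $T$ queries is a family
of $T$-query quantum algorithms $\mathcal A_s$, indexed by a random seed $s$
that is independent of the input, such that
\[
\Pr_s[\mathcal A_s\text{ settles }z]\ge1-\delta
\qquad\text{for every }z\in\mathcal D .
\]
\end{definition}

On settled inputs, one can take a majority vote, copy the result and uncompute.
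This gives the map~(\ref{eq:clean}) with error exponentially small in the number
of votes. Conversely, a circuit for~(\ref{eq:clean}) settles every input in its
table. By a union bound, $\delta=0.01/m$ suffices for a table of $m$ inputs.

Two constructions are known. For a classical randomized estimator, take the
median of $O(\log(1/\delta))$ runs and put all the random bits into the seed.
For a quantum estimator, use \emph{random rounding}~\cite{Amb,TaShma}: choose
$s$ uniformly in $[0,\epsilon)$, estimate $f(z)$ to error $\epsilon\delta/2$,
and round down to the grid $s+\epsilon\mathbb Z$. This settles $z$ unless $f(z)$
is within $\epsilon\delta/2$ of the grid, which has probability $\delta$. With
amplitude estimation, it costs $O(1/(\epsilon\delta))$ queries for the
acceptance probability of a one-query circuit.

\section{Quantum lower bounds for reproducible estimation}

We describe the method in Sec.~\ref{sec:method} and apply it in
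Sec.~\ref{sec:comp}. It has three steps: (1) joining two input distributions by
a path; (2) bounding how fast a yes/no answer can change along the path;
(3) passing from yes/no answers to estimates.

\subsection{Method}\label{sec:method}

\emph{\textbf{Step 1.} Construct a path of input distributions.}

Let $\Sigma^0,\Sigma^1$ be real positive semidefinite $N\times N$ matrices with
unit diagonal, let $0<\rho\le1/2$, and put
\[
\omega=\max_{i,j}|\Sigma^1_{ij}-\Sigma^0_{ij}|.
\]
For $\theta\in[0,\pi/2]$, define a distribution $\mu_\theta$ on $\{\pm1\}^N$ as
follows. Draw a centered Gaussian vector $g$ with covariance
$\cos^2\theta\,\Sigma^0+\sin^2\theta\,\Sigma^1$. Then draw independent signs
$z_i$ with means $\rho\sin g_i$.

If $g_i$ and $g_j$ have covariance $\sigma$, then
\begin{equation}\label{eq:sinh}
\E[\sin g_i\sin g_j]
=\tfrac12\E[\cos(g_i-g_j)-\cos(g_i+g_j)]=e^{-1}\sinh\sigma .
\end{equation}

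\emph{\textbf{Step 2.} Bound the change of a yes/no answer.}

Let $\phi:[0,1]\to[0,1]$ equal $0$ on $[0,7/15]$, equal $1$ on $[8/15,1]$, and
be linear in between. The next lemma is the basis of all our lower bounds.

\begin{lemma}\label{lem:main}
Let $P(z)$ be the acceptance probability of a $T$-query quantum algorithm, and
let $U=\{z:1/3<P(z)<2/3\}$ be its set of undecided inputs. For every
$0<\zeta\le1/2$,
\begin{equation}
\Big|\frac{d}{d\theta}\E_{\mu_\theta}\phi(P)\Big|
\le c_1\rho T\Big(\mu_\theta(U)\sqrt{\ln(N/\zeta)}+\zeta\Big)
+c_1\rho^2\omega T^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

A quantum algorithm can detect a change of covariance that is tiny in every
entry. The lemma says that its answer can follow such a change only by passing
through undecided inputs.

\emph{\textbf{Step 3.} Bound the change of a reproducible estimate.}

\begin{lemma}\label{lem:est}
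Let $f:\mathcal D\to[-1,1]$ have an $(\epsilon,\delta)$-reproducible estimator
with $T$ queries, where $0<\delta\le1/10$. Set $f=0$ outside $\mathcal D$.
Suppose that $\epsilon\delta\le\zeta\le1/2$ and that
$\mu_\theta(\mathcal D)\ge1-\zeta$ for all $\theta$. Then
\begin{equation}\label{eq:master}
|\E_{\mu_{\pi/2}}f-\E_{\mu_0}f|
\le6\epsilon+4\zeta+c_2\rho T\zeta\sqrt{\ln(N/\zeta)}+c_2\rho^2\omega T^2 .
\end{equation}
\end{lemma}

\begin{proof}
(1) We first make the estimator accurate for every seed. Clip its outputs to
$[-1,1]$. Given $s$, let $y$ be the most frequent result of a constant number of
runs of $\mathcal A_s$. Let $y'$ be the median of a constant number of runs with
fresh seeds. Output $y$ if $|y-y'|\le2\epsilon$, and output $y'$ otherwise. This
uses $O(T)$ queries.

Let $z\in\mathcal D$. A run with a fresh seed has error at most $\epsilon$ with
probability at least $0.6$, so $y'$ does with probability at least $0.9$. Hence,
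for every $s$, the output is within $3\epsilon$ of $f(z)$ with probability at
least $0.9$. If $\mathcal A_s$ settles $z$, one output value has probability at
least $0.8$.

(2) Let $P_{s,\tau}(z)$ be the probability that the output exceeds $\tau$, and
let $U_{s,\tau}$ be the corresponding undecided set. Define
\[
\hat f(z)=-1+\E_s\int_{-1}^{1}\phi(P_{s,\tau}(z))\,d\tau\in[-1,1].
\]
For $z\in\mathcal D$, part (1) gives $|\hat f(z)-f(z)|\le3\epsilon$. It also
shows that $z\in U_{s,\tau}$ only if $\mathcal A_s$ does not settle $z$ and
$|\tau-f(z)|\le3\epsilon$. Therefore, for every $\theta$,
\[
|\E_{\mu_\theta}(\hat f-f)|\le3\epsilon+2\zeta,\qquad
\E_s\int_{-1}^1\mu_\theta(U_{s,\tau})\,d\tau\le6\epsilon\delta+2\zeta\le8\zeta .
\]
Apply Lemma~\ref{lem:main} to each $P_{s,\tau}$, average over $s$, and integrate
over $\tau$ and $\theta$. This gives~(\ref{eq:master}).
\end{proof}

\subsection{Complexity analysis}\label{sec:comp}

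\emph{(1) One-query circuits.}

The acceptance probability of a one-query circuit is a polynomial of degree at
most two~\cite{BBCMW}. This covers every fixed measurement on an amplitude
encoding of $z$. The next theorem turns a cheap reproducible estimator of such a
polynomial into a classical algorithm.

\begin{theorem}\label{thm:deq}
Let $\Phi:\{\pm1\}^N\to[-1,1]$ have degree at most two. Suppose that $\Phi$ has
an $(\epsilon,\delta)$-reproducible estimator on all of $\{\pm1\}^N$ with $T$
queries, where $0<\delta\le1/10$. Then there is a polynomial $\Psi$ of degree at
most two, whose nonconstant coefficients have absolute sum $O(T^2)$, such that
\begin{equation}\label{eq:deq}
\|\Phi-\Psi\|_\infty\le
c_3\,\epsilon\Big(1+\delta T\sqrt{\ln\frac{N}{\epsilon\delta}}\Big).
\end{equation}
Hence $O(T^4/\epsilon^2)$ nonadaptive classical queries estimate $\Phi$ on every
input, with probability at least $2/3$, to within $\epsilon$ plus the right side
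of~(\ref{eq:deq}).
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_0+\Phi_1+\Phi_2$ in homogeneous multilinear parts. Since
$\Phi_1(z)=(\Phi(z)-\Phi(-z))/2$, the coefficients of $\Phi_1$ have absolute sum
at most $1$. Put $L=6c_2T^2$ and
\[
\eta=\min\Big\{\Big\|\Phi_2-b_0-\sum_{i<j}b_{ij}z_iz_j\Big\|_\infty:\
b_0\in\mathbb R,\ \sum_{i<j}|b_{ij}|\le L\Big\}.
\]
It suffices to bound $\eta$. The uniform distance of a function from the
constants is half the difference between its maximum and its minimum. The
minimax theorem therefore gives
\begin{equation}\label{eq:dual}
2\eta=\max_{\pi_0,\pi_1}\Big[\E_{\pi_1}\Phi_2-\E_{\pi_0}\Phi_2
-L\max_{i,j}|\E_{\pi_1}z_iz_j-\E_{\pi_0}z_iz_j|\Big],
\end{equation}
where $\pi_0,\pi_1$ range over distributions on $\{\pm1\}^N$. Fix a maximizing
pair. Use the path with $\Sigma^b=\E_{\pi_b}zz^T$ and $\rho=1/2$.

Let $\pi_b^{(k)}$ be the law of the coordinatewise product of $k$ independent
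samples from $\pi_b$. Its second moments are $(\Sigma^b_{ij})^k$, and these
differ by at most $k\omega$ between $b=0$ and $b=1$. Put
$\Delta_k=\E_{\pi_1^{(k)}}\Phi_2-\E_{\pi_0^{(k)}}\Phi_2$. Then
$\Delta_1=2\eta+L\omega$. Inserting $\pi_0^{(k)},\pi_1^{(k)}$
into~(\ref{eq:dual}), in either order, gives
\[
|\Delta_k|\le2\eta+Lk\omega\le k\Delta_1 .
\]
The linear part has mean zero under every $\mu_\theta$. Expanding the hyperbolic
sine in~(\ref{eq:sinh}), we obtain
\[
\E_{\mu_{\pi/2}}\Phi-\E_{\mu_0}\Phi
=\frac1{4e}\sum_{k\text{ odd}}\frac{\Delta_k}{k!}
\ge\frac{2-\cosh1}{4e}\,\Delta_1\ge\frac{2\eta+L\omega}{24}.
\]
Apply Lemma~\ref{lem:est} with $\zeta=\epsilon\delta$. The last term
of~(\ref{eq:master}) equals $L\omega/24$ and cancels. What remains
is~(\ref{eq:deq}).

For the classical algorithm, sample nonconstant monomials of $\Psi$ with
probabilities proportional to their absolute coefficients. Each sample takes at
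most two queries and gives an unbiased estimate of $\Psi(z)$ with variance
$O(T^4)$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $\Phi_N:\{\pm1\}^N\to[0,1]$ be the acceptance probabilities of a family of
one-query circuits. The following are equivalent.
\begin{itemize}
\item[(a)] For every fixed $\epsilon$, a classical randomized algorithm
estimates $\Phi_N$ to error $\epsilon$ with $\polylog N$ queries.
\item[(b)] For every fixed $\epsilon$, there are
$(\epsilon,\delta)$-reproducible estimators with $\log(1/\delta)\,\polylog N$
queries for all $0<\delta\le1/10$.
\item[(c)] For every fixed $\epsilon$, there is $\alpha<1$ for which there are
$(\epsilon,\delta)$-reproducible estimators with $\delta^{-\alpha}\polylog N$
queries for all $0<\delta\le1/10$.
\end{itemize}
\end{corollary}

\begin{proof}
Section~\ref{sec:rev} shows that (a) implies (b), and (b) clearly implies (c).
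Assume (c), with $T\le\delta^{-\alpha}(\ln N)^b$ for large $N$. Choose
$\delta=(\ln N)^{-(b+1)/(1-\alpha)}$. Then $T\le\polylog N$ and
$\delta T\le1/\ln N$. Theorem~\ref{thm:deq} gives a classical estimator with
error $O(\epsilon)$ and $\polylog N$ queries. Since $\epsilon$ is arbitrary, (a)
follows.
\end{proof}

\emph{(2) Forrelation and DCCA.}

For $d=2\cdot4^j$, let $H$ be the orthogonal Walsh--Hadamard matrix of order
$d/2$, and let
\[
K_d=\begin{pmatrix}0&H\\H&0\end{pmatrix}.
\]
Then $K_d^2=I$, and $K_d$ has $d^2/2$ nonzero entries, each $\pm\sqrt{2/d}$.
Apply the sine coordinatewise. Equation~(\ref{eq:sinh}) gives
\begin{equation}\label{eq:signal}
\frac1d\,\E[(\sin g)^TK_d\sin g]=
\begin{cases}
0,& g\sim\mathcal N(0,I),\\
e^{-1}\sqrt{d/2}\,\sinh\sqrt{2/d}\ \ge e^{-1},& g\sim\mathcal N(0,I+K_d).
\end{cases}
\end{equation}
The Forrelation~\cite{AA} of $z\in\{\pm1\}^N$ is $\For(z)=z^TK_Nz/N$. Measuring
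$K_N$ on the state $z/\sqrt N$ gives $+1$ with probability $(1+\For(z))/2$ and
takes one query.

\begin{theorem}\label{thm:tight}
There is an absolute constant $\epsilon_0>0$ such that the following holds for
$0<\epsilon\le\epsilon_0$, $0<\delta\le1/10$, and all sufficiently large $N$ and
$p$ of the form $2\cdot4^j$.
\begin{itemize}
\item[(a)] Every $(\epsilon,\delta)$-reproducible estimator of $\For$ on
$\{\pm1\}^N$ has
\[
T\ge c_4\min\Big\{\frac1{\epsilon\delta\sqrt{\ln N}},\ N^{1/4}\Big\}.
\]
\item[(b)] Every $(\epsilon,\delta)$-reproducible estimator of the DCCA
correlation on regular instances with $q=1$ and $n=4p^3$ has
\[
T\ge c_4\min\Big\{\frac{\sqrt p}{\epsilon\delta\sqrt{\ln p}},\ p^{3/4}\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\Sigma^0=I$, $\Sigma^1=I+K_N$, $\rho=1/2$ and
$\zeta=\max\{\epsilon\delta,1/N\}$. Then $\omega=\sqrt{2/N}$.
By~(\ref{eq:signal}), the left side of~(\ref{eq:master}) is at least $1/(4e)$.
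For small $\epsilon_0$ and large $N$ we have $6\epsilon+4\zeta\le1/(8e)$. So
either $T\zeta\sqrt{\ln N}=\Omega(1)$ or $T^2=\Omega(\sqrt N)$, and both cases
give the claim.

(b) Appendix~\ref{app:dcca} builds instances from $p^4$ variable signs, together
with a path that has $\rho=p^{-1/2}$ and $\omega=\sqrt{2/p}$. At every point of
this path the instance is regular with probability at least $1-1/p$. The
expected correlation at its two ends differs by at least an absolute constant.
Take $\zeta=\max\{\epsilon\delta,1/p\}$ in~(\ref{eq:master}). As in (a), either
$T\zeta\sqrt{\ln p}=\Omega(\sqrt p)$ or $T^2=\Omega(p^{3/2})$.
\end{proof}

The upper bound for DCCA follows from standard tools. Let $\ell$ be the unit
vector of class labels $\pm1/\sqrt n$. Since $X\ell=\sqrt n\,\mathbf u_x$, the
first factor in~(\ref{eq:r}) is the length of the projection of $\ell$ onto the
row space of $X$. A constant number of queries block-encodes $A/\sqrt{np}$.
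Multiplying by the centering projector gives $X/\sqrt{np}$, whose nonzero
singular values are at least $1/(2\sqrt p)$. Singular value transformation with
an odd polynomial~\cite{GSLW} maps these values to within $\xi$ of $1$ using
$O(\sqrt p\log(1/\xi))$ queries. Amplitude estimation~\cite{BHMT} then gives the
length to error $O(\xi)$ with $O(1/\xi)$ calls. Treat $Y$ in the same way and
apply random rounding.

TABLE~\ref{tab} collects the bounds. They match up to logarithms when
$\epsilon\delta\ge N^{-1/4}$ and $\epsilon\delta\ge p^{-1/4}$, respectively. In
particular, at a small constant error the DCCA correlation can be estimated with
$O(\sqrt p)$ queries, while making the estimate reproducible with $\delta=1/p$
requires $\Omega(p^{3/4})$.

\begin{table}[h]
\caption{\label{tab}Query complexity under the assumptions of
Theorem~\ref{thm:tight}. Logarithmic factors are omitted.}
\begin{ruledtabular}
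\begin{tabular}{lccc}
quantity & ordinary estimate & reproducible, upper bound
& reproducible, lower bound\\ \hline
Forrelation & $1/\epsilon$ & $1/(\epsilon\delta)$
& $\min\{1/(\epsilon\delta),\,N^{1/4}\}$\\
DCCA correlation & $\sqrt p/\epsilon$ & $\sqrt p/(\epsilon\delta)$
& $\min\{\sqrt p/(\epsilon\delta),\,p^{3/4}\}$
\end{tabular}
\end{ruledtabular}
\end{table}

\emph{(3) Estimators with quantum advice.}

A seed is chosen without looking at the data. One might hope to
realize~(\ref{eq:clean}) by preprocessing the data instead.

Consider tables $Z=(Z_1,\ldots,Z_m)\in\mathcal D^m$ with $m\ge2$. A \emph{table
estimator} for $f$ with error $\epsilon$ is a quantum algorithm that receives an
index $i$ and an $S$-qubit advice state, and makes $T$ queries to the whole
table. We require that for every $Z$ there are an advice state and numbers $y_i$
with $|y_i-f(Z_i)|\le\epsilon$ such that, for each $i$, the output on index $i$
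is $y_i$ with probability at least $2/3$. The advice may depend arbitrarily on
$Z$, but not on $i$.

\begin{theorem}\label{thm:adv}
Let $f:\mathcal D\to[-1,1]$ be any function. If $f$ has a table estimator with
parameters $m,S,T,\epsilon$, then it has an $(\epsilon,\delta)$-reproducible
estimator with $O(T\log m)$ queries, where
\[
\delta=c_5\ln m\,\sqrt{(S+1)T/m}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adv}.
\end{proof}

Together with Theorem~\ref{thm:tight}(a), this shows that a table estimator for
Forrelation with error $\epsilon_0$ needs
$\min\{(m/(S+1))^{1/3},N^{1/4}\}/\polylog(mN)$ queries.

A language \emph{extends} a promise problem if it contains all its yes-instances
and none of its no-instances.

\begin{corollary}\label{cor:oracle}
There is a classical oracle relative to which some problem in
$\mathsf{PromiseBQP}$ is extended by no language in $\mathsf{BQP/qpoly}$.
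\end{corollary}

\begin{proof}
For each $j$, the oracle stores a table of $m=2^j$ strings of length
$N=2\cdot4^j$. Fix an integer $k\ge1/\epsilon_0$. An instance is a pair
$(i,\tau)$ with $i\in\{0,1\}^j$ and $\tau\in\{-1,-1+1/k,\ldots,1\}$, encoded
with a length that depends only on $j$. It is a yes-instance if
$\For(Z_i)\ge\tau$ and a no-instance if $\For(Z_i)\le\tau-1/k$. This problem is
in $\mathsf{PromiseBQP}$ for every oracle.

For any language that extends it, the largest $\tau$ with $(i,\tau)$ in the
language is within $1/k$ of $\For(Z_i)$. A bounded-error machine for the
language computes this number with constantly many runs and copies of its
advice.

Enumerate the quantum oracle machines with polynomial bounds on time and advice.
For the next machine, choose a large $j$ whose table is still entirely unfixed.
Fix all other oracle bits that the machine can query on instances with this $j$.
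Suppose that for every table some advice makes the machine decide an extension
on these instances. Then we have a table estimator with $S,T\le\mathrm{poly}(j)$.
Theorem~\ref{thm:adv} gives a reproducible estimator with $\mathrm{poly}(j)$
queries and $\delta\le2^{-j/2}\mathrm{poly}(j)$. For large $j$ this contradicts
Theorem~\ref{thm:tight}(a). So there is a table for which no advice works. Fix
it and continue with the next machine.
\end{proof}

\section{Conclusion}\label{sec:con}

We have shown that a quantum estimate from classical data cannot in general be
made into a definite number at logarithmic cost. For one-query circuits at
constant accuracy, polylogarithmic reproducible estimation is possible exactly
when polylogarithmic classical estimation is. The two kinds of estimates in
quantum DCCA thus behave differently. Means can be made reproducible with
logarithmic dependence on $1/\delta$, while for the leading eigenvalue random
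rounding is nearly optimal in the range given above. Short quantum advice does
not remove the obstruction for long tables.

These bounds concern estimates that must take the same value in every call. They
do not apply to algorithms that tolerate a superposition of estimates, and they
do not contradict the running time stated in Ref.~\cite{Li}.
Theorem~\ref{thm:deq} is proved only for degree two. We have not shown that the
terms $N^{1/4}$ and $p^{3/4}$ in Theorem~\ref{thm:tight}, or the advice
trade-off in Theorem~\ref{thm:adv}, are optimal.

\appendix

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

Write $z^i$ for $z$ with its $i$th sign flipped, and $z^{i\to\pm}$ for $z$ with
its $i$th sign set to $\pm1$. Put
\[
\partial_iF(z)=\tfrac12\big(F(z^{i\to+})-F(z^{i\to-})\big),\qquad
\gamma_i(z)=|P(z)-P(z^i)| .
\]

(1) \emph{A spectral bound.} Let $\Gamma$ be the matrix with
$\Gamma_{z,z^i}=\gamma_i(z)$ and all other entries zero. We show that
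$\|\Gamma\|\le4T$, by the usual argument behind the spectral adversary
bound~\cite{BSS}. This bound is preserved when $P$ is averaged, so we may fix
any classical randomness of the algorithm. Then
$P(z)=\langle0|V_0O_zV_1\cdots O_zV_{2T}|0\rangle$, with contractions $V_t$ that
do not depend on $z$. Changing the oracle one call at a time gives
\[
P(z)-P(z')=\sum_{t=1}^{2T}
\langle\alpha_t(z)|(O_z-O_{z'})|\beta_t(z')\rangle ,
\]
with vectors of norm at most one. Let $\Pi_i$ project onto the query index $i$.
Then $\gamma_i(z)\le2\sum_t\|\Pi_i\alpha_t(z)\|\,\|\Pi_i\beta_t(z^i)\|$. For
nonnegative vectors $a,b$, Cauchy--Schwarz over the pairs $(z,i)$ gives
$\sum_{z,i}a_z\gamma_i(z)b_{z^i}\le4T\|a\|\|b\|$, as claimed.

Let $\nu$ be a product distribution whose means lie in $[-1/2,1/2]$. Then
$\nu(z)\le3\nu(z^i)$, so $\nu(z)\le\sqrt{3\nu(z)\nu(z^i)}$. Applying the
spectral bound to the vectors $\mathbf 1_U\sqrt\nu$ and $\sqrt\nu$, we get
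\begin{align}
\E_\nu\sum_i\gamma_i(z)\,\mathbf 1[z\in U,\ z^i\in U]&\le7T\nu(U),
\label{eq:A1}\\
\E_\nu\Big(\sum_i\gamma_i(z)\Big)^2&\le48T^2 .\label{eq:A2}
\end{align}

(2) \emph{Splitting the derivative.} Let $g^0,g^1$ be independent centered
Gaussian vectors with covariances $\Sigma^0,\Sigma^1$, and put
\[
g=\cos\theta\,g^0+\sin\theta\,g^1,\qquad
\dot g=-\sin\theta\,g^0+\cos\theta\,g^1 .
\]
Each $\dot g_i$ is a standard Gaussian, and
\begin{equation}\label{eq:cov}
\E[\dot g_ig_j]=\sin\theta\cos\theta\,(\Sigma^1_{ij}-\Sigma^0_{ij}).
\end{equation}
This vanishes for $i=j$ and is always at most $\omega/2$ in absolute value. Let
$\nu_g$ be the product distribution with means $\rho\sin g_i$. An expectation
under $\nu_g$ is multilinear in these means, so
\[
\frac{\partial}{\partial g_i}\E_{\nu_g}F=\rho\cos g_i\,\E_{\nu_g}\partial_iF .
\]
For $Q=\phi\circ P$ it follows that
\begin{equation}\label{eq:der}
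\frac d{d\theta}\E_{\mu_\theta}Q
=\rho\sum_i\E\big[\dot g_i\cos g_i\,\E_{\nu_g}\partial_iQ\big].
\end{equation}

Let $\chi$ equal $1$ on $[6/15,9/15]$, vanish outside $(5/15,10/15)$, and be
linear in between. Both $\phi$ and $\chi$ are $15$-Lipschitz. Define
\[
h(a,b)=\tfrac12\big(\phi(a)-\phi(b)\big)\big(1-\chi(a)\chi(b)\big),\qquad
J_i(z)=h\big(P(z^{i\to+}),P(z^{i\to-})\big),\qquad
R_i=\partial_iQ-J_i .
\]
The function $h$ is $15$-Lipschitz in each argument. It vanishes when
$|a-b|\le1/15$, because then either $\phi(a)=\phi(b)$ or both $a$ and $b$ lie in
$[6/15,9/15]$. We bound the contributions of $R_i$ and $J_i$ to~(\ref{eq:der})
separately.

(3) \emph{The undecided part.} By definition,
$|R_i(z)|\le\frac{15}2\gamma_i(z)\mathbf 1[z\in U,\ z^i\in U]$.
By~(\ref{eq:A1}), the terms $R_i$ contribute at most
$53\rho T\,\E[\|\dot g\|_\infty\nu_g(U)]$ in absolute value. With
$\Lambda=\sqrt{2\ln(N/\zeta)}$,
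\[
\E[\|\dot g\|_\infty\nu_g(U)]
\le\Lambda\mu_\theta(U)+\sum_i\E\big[|\dot g_i|\,\mathbf 1[|\dot g_i|>\Lambda]\big]
\le\Lambda\mu_\theta(U)+Ne^{-\Lambda^2/2}
=\Lambda\mu_\theta(U)+\zeta .
\]
This is the first term of the lemma.

(4) \emph{The part with large jumps.} Gaussian integration by parts states that
$\E[\dot g_iF(g)]=\sum_j\E[\dot g_ig_j]\,\E[\partial F/\partial g_j]$ for smooth
$F$ with bounded derivatives. It holds also for singular covariances.
With~(\ref{eq:cov}), it gives
\begin{equation}\label{eq:ibp}
\big|\E[\dot g_i\cos g_i\,\E_{\nu_g}J_i]\big|
\le\frac{\rho\omega}2\sum_{j\ne i}\E_{\mu_\theta}|\partial_jJ_i| .
\end{equation}
The Lipschitz property of $h$ gives
$|\partial_jJ_i(z)|\le\frac{15}2(\gamma_j(z)+\gamma_j(z^i))$. Moreover,
$\partial_jJ_i(z)=0$ unless $\gamma_i(z)>1/15$ or $\gamma_i(z^j)>1/15$. Hence
\[
|\partial_jJ_i(z)|
\le\frac{225}2\big(\gamma_i(z)+\gamma_i(z^j)\big)\big(\gamma_j(z)+\gamma_j(z^i)\big)
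=\frac{225}2\sum_{z'}\gamma_i(z')\gamma_j(z'),
\]
where $z'$ runs over the four corners $z,z^i,z^j,(z^i)^j$. Each flip changes a
probability under $\nu_g$ by a factor of at most $3$. So, by~(\ref{eq:A2}),
\[
\sum_{i\ne j}\E_{\nu_g}|\partial_jJ_i|
\le\frac{225}2(1+3+3+9)\,\E_{\nu_g}\Big(\sum_i\gamma_i\Big)^2=O(T^2).
\]
By~(\ref{eq:ibp}), the terms $J_i$ contribute $O(\rho^2\omega T^2)$
to~(\ref{eq:der}). This proves Lemma~\ref{lem:main}.

\section{Analysis of the DCCA instances}\label{app:dcca}

(1) \emph{The instances.} Let $p=2\cdot4^j$ and $K=K_p$. Let
$W_4=\mathbf 1\mathbf 1^T-2I_4$ and $W=W_4^{\otimes j}$. Then $W$ has entries
$\pm1$ and $WW^T=\frac p2I$. For the Walsh--Hadamard matrix $H_4$ of order four,
$H_4W_4=2e_1\mathbf 1^T-2H_4$ has entries $\pm1$, and hence so does $HW$.
Therefore
\[
F=\begin{pmatrix}W&-W\\HW&-HW\end{pmatrix}
\]
is a $p\times p$ sign matrix with zero row sums and $FF^T/p=I+K$.

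Let $Z\in\{\pm1\}^{p\times p^3}$ hold the variable signs. The first class of $A$
consists of the columns of $Z$ and of $p^2$ copies of $F$. The second class
consists of their negatives. The single row of $B$ is the class label. Thus
$n=4p^3$, the data are already centered, and a query to the data is simulated by
one query to $Z$. With $\bar z$ the mean of the columns of $Z$,
\[
\mathbf u_x=\tfrac12\bar z,\qquad
G_x=\tfrac12\big(ZZ^T/p^3+I+K\big),\qquad
\mathbf u_y=G_y=1 .
\]

(2) \emph{The path.} Take $\Sigma^0=I_p\otimes\mathbf 1\mathbf 1^T$,
$\Sigma^1=(I_p+K)\otimes\mathbf 1\mathbf 1^T$ and $\rho=p^{-1/2}$, where
$\mathbf 1$ now has length $p^3$. Then $\omega=\sqrt{2/p}$. To sample from
$\mu_\theta$, draw $g\in\mathbb R^p$ with covariance $I+\sin^2\theta\,K$, put
$w=p^{-1/2}\sin g$, and draw the entries of row $i$ independently with mean
$w_i$. Note that $\|w\|\le1$.

Given $g$, the vector $\bar z$ has expectation $w$, and $ZZ^T/p^3$ has
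expectation $I-\mathrm{diag}(w_i^2)+ww^T$. By Hoeffding's inequality, all their
entries are within $p^{-5/4}$ of these expectations, except with probability
$2(p^2+p)e^{-\sqrt p/2}$. For large $p$ this is at most $1/p$. Outside the
exceptional event, in Euclidean and operator norm,
\[
\mathbf u_x=\tfrac12w+O(p^{-3/4}),\qquad
G_x=G_0+\tfrac12ww^T+O(p^{-1/4}),\qquad G_0:=I+K/2 .
\]
The spectrum of $G_0+\frac12ww^T$ lies in $[1/2,2]$, so the instance is regular
for large $p$.

(3) \emph{The correlation.} On the same event, (\ref{eq:r}) and the
Sherman--Morrison formula give
\[
r^2=\frac{v}{4+2v}+O(p^{-1/4}),\qquad
v:=w^TG_0^{-1}w=\tfrac43\big(\|w\|^2-\tfrac12w^TKw\big).
\]
As a function of $g$, the number $v$ has gradient of norm at most $4/\sqrt p$.
The Gaussian Poincar\'e inequality
$\mathrm{Var}\,v\le\|\mathrm{Cov}\,g\|\,\E\|\nabla v\|^2$~\cite{BLM} gives
$\mathrm{Var}\,v\le32/p$. By~(\ref{eq:sinh}) and~(\ref{eq:signal}), as
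$p\to\infty$ the variable $v$ converges in probability to $\frac4{3e}\sinh1$ at
$\theta=0$, and to $\frac4{3e}(\sinh1-\frac12)$ at $\theta=\pi/2$. The function
$v/(4+2v)$ is strictly increasing and $r$ is bounded. So for large $p$ the two
expectations of $r$ differ by at least an absolute constant.

\section{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

We may assume that $\delta<1$. Take the most frequent output over $O(\log m)$
copies of the advice. This reduces the error probability on every index to
$m^{-4}$, with $S'=O(S\log m)$ advice qubits and $T'=O(T\log m)$ queries.

We show that for every distribution $\mu$ on $\mathcal D$, some $T'$-query
algorithm without advice settles an input drawn from $\mu$ with probability at
least $1-\delta$. There are only finitely many possible sets of settled inputs,
so the minimax theorem then gives the reproducible estimator.

Suppose that the claim fails for some $\mu$, and draw the rows of $Z$
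independently from $\mu$. Put
\[
t_0=\lceil12(2S'+4)/\delta\rceil,\qquad D=(4T'+1)t_0 .
\]
If $c_5$ is large enough, then $2D/m\le\delta/12$. In particular $t_0\le m$.

(1) \emph{Two parallel experiments.} Running the amplified estimator on index
$i$, measuring its output $a$, and running it backwards is a projective
measurement $\{\Pi_{i,a}(Z)\}_a$ on the advice and a workspace. The entries of
these projectors are polynomials of degree at most $2T'$ in the signs of $Z$. We
perform such measurements in sequence on one advice register, with a fresh
workspace in each round.

Let $|\Omega\rangle$ be the state in which the advice register is maximally
entangled with a reference and all workspaces are zero. For indices
$\mathbf i=(i_1,\ldots,i_t)$ and answers $\mathbf a=(a_1,\ldots,a_t)$, put
\[
\psi_{\mathbf i,\mathbf a}(Z)
=\Pi_{i_t,a_t}(Z)\cdots\Pi_{i_1,a_1}(Z)|\Omega\rangle .
\]
Call $a$ \emph{valid} for $Z_i$ if $|a-f(Z_i)|\le\epsilon$. Let
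$\Xi_{\mathbf i,\mathbf a}(Z)=\psi_{\mathbf i,\mathbf a}(Z)^{\otimes2}$ if all
$t$ answers are valid, and let it be zero otherwise. For independent uniform
indices, define
\[
N_t=\E_{\mathbf i,Z}\sum_{\mathbf a}\|\Xi_{\mathbf i,\mathbf a}(Z)\|^2 .
\]
This is the probability that two independent experiments on the same table and
indices give the same valid answers. We have $N_0=1$.

(2) \emph{A lower bound on $N_{t_0}$.} Fix $Z$ and $\mathbf i$, and start from a
purification of the true advice. Each projector onto the prescribed answer $y_i$
moves this state by at most $m^{-2}$ in norm. By telescoping, the product of the
$t_0$ projectors moves it by at most $t_0m^{-2}\le1/2$. So all prescribed
answers occur with probability at least $1/4$.

Every advice density matrix is at most $2^{S'}$ times the maximally mixed state.
Starting from $|\Omega\rangle$, the same answers therefore occur with
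probability at least $2^{-S'-2}$. Hence
\begin{equation}\label{eq:low}
N_{t_0}\ge2^{-2S'-4}.
\end{equation}

(3) \emph{Resampling one row.} Let $t<t_0$. Each coordinate of
$\Xi=\Xi_{\mathbf i,\mathbf a}$ is a sum of functions that depend on at most $D$
rows. Indeed, $\psi^{\otimes2}$ has degree at most $4T't$, and each validity
condition involves one row. So the orthogonal Efron--Stein decomposition
$\Xi=\sum_R\Xi_R$ over sets of rows~\cite{OD} has terms only for $|R|\le D$. Let
$i$ be uniform, and let $Z^{(i)}$ be $Z$ with row $i$ drawn again. Then
\begin{equation}\label{eq:ES}
\E\|\Xi(Z)-\Xi(Z^{(i)})\|^2=\frac2m\sum_R|R|\,\E\|\Xi_R\|^2
\le\frac\delta{12}\,\E\|\Xi(Z)\|^2 .
\end{equation}

(4) \emph{The loss in one round.} In round $t+1$ with index $i$, failure is
described by the orthogonal projector
\[
E_i(Z)=I-\sum_{a\text{ valid for }Z_i}\Pi_{i,a}(Z)^{\otimes2}.
\]
Thus $N_t-N_{t+1}=\E\sum_{\mathbf a}\|E_i(Z)\,\Xi_{\mathbf i,\mathbf a}(Z)\|^2$.

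Condition on $\mathbf i$, $i$ and $Z^{(i)}$, and fix $\mathbf a$. The vector
$\Xi(Z^{(i)})$ is then a multiple of $\psi\otimes\psi$ for a fixed unit vector
$\psi$, while $Z_i$ still has law $\mu$. The outcome of
$\{\Pi_{i,a}(Z)\}_a$ on $\psi$ can be produced with $T'$ queries to $Z_i$,
because the backward run does not affect it. By assumption, this algorithm fails
to settle $Z_i$ with probability more than $\delta$. When it does so, every valid
answer has probability below $2/3$, and two independent runs give the same valid
answer with probability at most $2/3$. Therefore
\[
\E\sum_{\mathbf a}\|E_i(Z)\,\Xi_{\mathbf i,\mathbf a}(Z^{(i)})\|^2
\ge\frac\delta3N_t .
\]
The triangle inequality and~(\ref{eq:ES}) now give
\[
\sqrt{N_t-N_{t+1}}\ge\sqrt{\delta N_t/3}-\sqrt{\delta N_t/12}
=\sqrt{\delta N_t/12}.
\]
Hence $N_{t_0}\le(1-\delta/12)^{t_0}\le e^{-2S'-4}$, which
contradicts~(\ref{eq:low}). This proves Theorem~\ref{thm:adv}.

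\end{document}
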